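# Removing the regularization in graph $p$-Laplace problems and $\ell^p$ regression with $\log\log(1/\varepsilon)$ least-squares solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted least-squares schemes for energies of $p$-Laplace type make the integrand quadratic near zero. We show that this regularization can be removed doubly exponentially fast. For $M$ addends, accuracy $\varepsilon$ requires $O(M\log\log(1/\varepsilon))$ weighted least-squares solves, uniformly in the data and without any non-degeneracy assumption. As an application, we prove that exact classification with the graph $p$-Laplacian is polynomial-time equivalent to PosSLP for every integer $p\ge3$.

## 1. Introduction

Graph $p$-Laplacians with large exponents are a standard tool in semi-supervised learning with few labels [ST19, FCL22]. Like $\ell^p$ regression, they lead to the minimization of an energy
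$$J(v)=\frac1p\sum_{\alpha=1}^M w_\alpha\,|(Bv-b)_\alpha|^p\qquad\text{over }v\in\mathbb R^N .$$
Most solvers reduce this task to a sequence of weighted least-squares problems, and their cost is measured by the length of that sequence. The main obstacle is that the second derivative of $|t|^p$ degenerates at zero. The region of quadratic convergence of Newton's method therefore depends on the data, and it may be absent when optimal residuals vanish.

Building on [DFTW20, BDS23], Storn [Sto26] replaces the integrand by a parabola outside a relaxation interval $[\delta_-,\delta_+]$. He proves that a dual iteratively reweighted least-squares (IRLS) scheme converges linearly for the regularized problem. The guaranteed relative error reduction per step is of order $(\delta_-/\delta_+)^{p-2}$, so the resulting bound for accuracy $\varepsilon$ is a power of $1/\varepsilon$. We ask how fast the relaxation interval can be opened if it may change during the computation.

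Set $L=\log(M/\varepsilon)$. The closest earlier work is the homotopy method of Bubeck, Cohen, Lee, and Li [BCLL18]. It uses the same regularization near zero, shrinks $\delta_-$ by a fixed factor per phase, and needs $M^{|1/2-1/p|}L$ solves up to factors depending on $p$ and $\log M$. For $p>2$ the best published bound is $O(p^2M^{(p-2)/(3p-2)}L)$ [AKPS24], see also [ENV25]. The work [JLS22] replaces $M$ by $N$ in the power at the cost of further logarithms. These bounds are at least linear in $L$, as is the classical one for separable convex problems [HS90]. For rational $p$, general methods of real algebraic geometry achieve a dependence $\log L$, but their cost is exponential in the dimension [Ren92].

We introduce a scheme that needs, for every $p\in(1,\infty)$, at most
$$C_p\,M\log\big(1+\sqrt{L/M}\,\big)$$
solves. This is at most $C_p\sqrt{ML}$, and it grows only like $M\log L$ for large $L$. For $p>2$ the same scheme also needs at most
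$$C_p\big(\sqrt{MN\log(2M)}+N\log(1+L/N)\big)$$
solves. The constant is independent of $B$, $b$, and $w$. The first bound improves on [AKPS24] as soon as $L\gg M^{(p+2)/(3p-2)}$, while for smaller $L$ the earlier bound is better. Our result extends to smooth uniformly convex N-functions, including exponents that vary with $\alpha$ and lie on both sides of two.

The underlying observation is that an addend obstructs the reduction of $\delta_-$ only while $\delta_-$ is comparable to its optimal residual. Between these $M$ scales, very long steps are possible. Long steps between finitely many critical scales were used for linear programming by Vavasis and Ye [VY96], and counting steps by an integral along a path goes back to [SSZ91].

Section 2 introduces the model problem and estimates the impact of the regularization. Section 3 contains the scheme and our main result, Theorem 3.1. In Section 4 we show that the double logarithm is optimal in the arithmetic model, and we determine the complexity of exact classification on graphs. We assume exact arithmetic throughout and make no claim about practical performance.

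## 2. The model problem

### 2.1. Minimization problem

We work with the following class of integrands.

**Definition 2.1** (Regular N-function). Let $\Lambda\geq1$ and $\phi(t)=\int_0^t\phi'(s)\,\mathrm ds$, where $\phi'$ is an increasing bijection of $[0,\infty)$. We call $\phi$ *$\Lambda$-regular* if $\phi\in C^3((0,\infty))$ and
$$\Lambda^{-1}\le\kappa(t):=\frac{t\phi''(t)}{\phi'(t)}\le\Lambda\qquad\text{and}\qquad t|\phi'''(t)|\le\Lambda\phi''(t)\qquad\text{for all }t>0.$$
We call it *superquadratic* if in addition $\kappa\ge1+\Lambda^{-1}$.

The first condition is the uniform convexity condition used in [Sto26]. The class is closed under positive linear combinations. It contains $t^p/p$ with $\Lambda=\max\{p-1,(p-1)^{-1}\}$, and for $p>2$ this function is superquadratic with $\Lambda=\max\{p-1,(p-2)^{-1}\}$. The symbol $\lesssim$ hides factors bounded by a universal polynomial in $\Lambda$.

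Let $B\in\mathbb R^{M\times N}$ be injective, $b\in\mathbb R^M$, $f\in\mathbb R^N$, and let $\phi_1,\dots,\phi_M$ be $\Lambda$-regular. With the residual $r(v):=Bv-b$, we seek the unique minimizer $u$ of
$$J(v):=\sum_{\alpha=1}^M\phi_\alpha(|r_\alpha(v)|)-f\cdot v .$$
Weights are absorbed in the $\phi_\alpha$, and linear constraints are eliminated. On a graph, for example, $v$ holds the values at the unlabeled vertices.

Let $A_\alpha$ be the odd extension of $\phi_\alpha'$. Scalar functions and products act on vectors componentwise, and we drop $\alpha$ in scalar statements. We set $r^*:=r(u)$. The dual solution $\sigma:=A(r^*)$ satisfies $B^\top\sigma=f$.

A *solve* is the solution of one linear system with matrix $B^\top\operatorname{diag}(a)B$, where $a\in(0,\infty)^M$. For $\rho\in\mathbb R^M$ we define
$$\|\rho\|_a^2:=\sum_\alpha a_\alpha\rho_\alpha^2\qquad\text{and}\qquad[\rho]_a:=\max\{\rho\cdot Bv:\|Bv\|_a\le1\}.$$
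The seminorm $[\rho]_a$ depends only on $B^\top\rho$. It equals $\|Bv\|_a$ for the solution $v$ of $B^\top\operatorname{diag}(a)Bv=B^\top\rho$. Moreover,
$$[\rho]_a\le\|\rho\|_{1/a},\qquad\text{and}\qquad[\rho]_{a'}\le\sqrt C\,[\rho]_a\quad\text{if }a\le Ca'.\tag{2.1}$$

### 2.2. Regularization

We parametrize the regularization by an energy level $\mu>0$. Set $e(t):=tA(t)$ and define the threshold $\delta=\delta_\alpha(\mu)>0$ by $e(\delta)=\mu$. With $\hat t:=\max\{|t|,\delta\}$, let
$$a_\mu(t):=A(\hat t)/\hat t,\qquad A_\mu(t):=a_\mu(t)\,t,\qquad\phi_\mu(t):=\int_0^tA_\mu(s)\,\mathrm ds .$$
Up to an additive constant, $\phi_\mu$ is the regularization of [DFTW20, Sto26] with relaxation interval $[\delta,\infty)$. By definition,
$$a_\mu(t)\,\hat t^{\,2}=\max\{e(t),\mu\}\qquad\text{and}\qquad|\phi_\mu-\phi|\le\delta A(\delta)=\mu.\tag{2.2}$$
We denote the regularized energy by $J_\mu$ and its minimizer by $u_\mu$, and set $r^\mu:=r(u_\mu)$. Note that $\nabla J_\mu(v)=B^\top(A_\mu(r(v))-\sigma)$.

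Set $\beta:=1/(\Lambda+1)$ and $\gamma:=1/(2\Lambda+1)$. We measure how close the level $\mu$ is to the optimal residuals by
$$x_\alpha:=\log e_\alpha(r^*_\alpha)\in[-\infty,\infty),\qquad y_\alpha:=\exp(-\beta|\log\mu-x_\alpha|),\qquad Y(\mu):=\sum_\alpha y_\alpha^2 .$$

**Lemma 2.2** (Scaling). Let $R\ge1$.

1. We have $R^{-1}a_\mu\le a_{\mu/R}\le Ra_\mu$. If $\phi$ is superquadratic, then $a_{\mu/R}\le a_\mu$, and $R^\gamma a_{\mu/R}(t)\le a_\mu(t)$ whenever $e(t)\le\mu/R$.
2. The quotients $|r^*_\alpha|/\delta_\alpha$ and $|A_\alpha(r^*_\alpha)|/A_\alpha(\delta_\alpha)$ are at most $y_\alpha$ if $|r^*_\alpha|\le\delta_\alpha$, and at least $1/y_\alpha$ otherwise.

*Proof.* The derivatives of $\log t$, $\log A(t)$, and $\log(A(t)/t)$ with respect to $\log e(t)$ are $1/(1+\kappa)$, $\kappa/(1+\kappa)$, and $(\kappa-1)/(\kappa+1)$. The first two are at least $\beta$. The third lies in $[-1,1]$, and in $[\gamma,1]$ in the superquadratic case. Integration yields the claims. ∎

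The regularized problem is hard to linearize in those components where $|r^\mu_\alpha|$ is close to the threshold. We quantify this by
$$z_\alpha:=\min\Big\{\frac{|r^\mu_\alpha|}{\delta_\alpha},\frac{\delta_\alpha}{|r^\mu_\alpha|}\Big\}\in[0,1]\qquad\text{and}\qquad Z(\mu)^2:=\sum_\alpha z_\alpha^2 .$$
A priori, a component of $r^\mu$ could follow the threshold over arbitrarily many scales. Since $\int_0^\infty Y(\mu)\,\mathrm d\mu/\mu\le M/\beta$, the next lemma excludes this.

**Lemma 2.3** (Residuals near the threshold). For all $\mu>0$ we have $Z(\mu)\le5\sqrt{\Lambda Y(\mu)}$. If $\mu\ge(4M)^\Lambda\max_\alpha e_\alpha(r^*_\alpha)$, then $|r^\mu_\alpha|\le\delta_\alpha$ for all $\alpha$.

*Proof. Step 1 (Orthogonality).* Set $P:=\mu^{-1}(A_\mu(r^\mu)-A(r^*))(r^\mu-r^*)\in\mathbb R^M$. The optimality conditions for $u_\mu$ and $u$ give $\sum_\alpha P_\alpha=0$.

Fix $\alpha$ and rescale the argument and the values of $A$ so that $\delta=A(\delta)=1$. Writing $s$ and $t$ for the rescaled values of $r^\mu_\alpha$ and $r^*_\alpha$, we have $P_\alpha=(A_\mu(s)-A(t))(s-t)$. If $|s|\ge1$ or $|t|\ge1$, the monotonicity of $A$ or of $A_\mu$, respectively, gives $P_\alpha\ge0$. Otherwise Lemma 2.2 yields
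$$P_\alpha=(s-A(t))(s-t)\ge-(t-A(t))^2/4\ge-y_\alpha^2/4 .$$
Hence the positive parts satisfy $\sum_\alpha P_\alpha^+\le Y/4$.

*Step 2 (Pointwise bound).* We claim that $z_\alpha^2\le16y_\alpha^2+2\Lambda P_\alpha^+$, and we may assume $z_\alpha>4y_\alpha$.

If $|t|\le1$, then $|t|,|A(t)|\le z_\alpha/4$, whereas $s$ and $A_\mu(s)$ have equal signs and modulus at least $z_\alpha$. Thus $P_\alpha\ge z_\alpha^2/2$.

If $|t|>1$, then $|t|,|A(t)|\ge1/y_\alpha>4$ and $\hat s\le1/z_\alpha\le|t|/4$. Thus $|A_\mu(s)|\le A(|t|/4)\le4^{-1/\Lambda}|A(t)|$, and $P_\alpha\ge12(1-4^{-1/\Lambda})\ge9/\Lambda$.

This proves the claim, and summation gives $Z^2\le(16+\Lambda/2)Y$.

*Step 3 (Large levels).* Under the additional assumption we have $Y\le1/4$, because $2\beta\Lambda\ge1$. In particular, $|t|,|A(t)|\le1/2$. If $|s|>1$, then $P_\alpha\ge1/4$, which contradicts Step 1. ∎

## 3. The long-step scheme

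### 3.1. Scheme and main result

For $v\in\mathbb R^N$ with $r=r(v)$ we define the error indicator
$$\mathcal E_\mu(v):=\mu^{-1/2}\,[A_\mu(r)-\sigma]_{a_\mu(r)}.$$
This is the normalized length of one classical IRLS step for $J_\mu$. Since $B^\top\sigma=f$, it can be computed with one solve. We call $v$ *admissible at level $\mu$* if
$$\mathcal E_\mu(v)\le\tau:=1/(16\Lambda^4).$$

We improve admissible vectors by a simplified Newton iteration, whose weight is enlarged near the kink of $A_\mu$:
$$h_\mu(t):=\begin{cases}2\Lambda\,a_\mu(t)&\text{if }\delta/2<|t|<2\delta,\\ A_\mu'(t)&\text{otherwise.}\end{cases}$$
Given $v^0$, the *corrector at level $\mu$* freezes $h:=h_\mu(r(v^0))$, computes
$$B^\top\operatorname{diag}(h)B\,(v^{j+1}-v^j)=-\nabla J_\mu(v^j),\tag{3.1}$$
and returns $v^k$ with $k:=2+\lceil4\Lambda^2\log(32\Lambda)\rceil$.

**Long-step scheme.** The input consists of $\varepsilon\in(0,1/2]$ and a positive number $\bar\mu\ge\max_\alpha e_\alpha(r^*_\alpha)$.

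1. Set $\mu:=\mu_0:=(4M)^\Lambda\bar\mu$, choose $R\in[2,4]$, and solve $B^\top\operatorname{diag}(a_\mu(0))(Bv-b)=f$.
2. While $3M\mu/\bar\mu>\varepsilon$, test whether $v$ is admissible at level $\mu/R$.
   - If it is, *accept*: replace $\mu$ by $\mu/R$, apply the corrector at the new level to $v$, and replace $R$ by $R^2$.
   - If it is not, *reject*: replace $R$ by $\sqrt R$.
3. Return $v$.

For $f=0$ one may take $\bar\mu=(1+\Lambda)J(0)$, since $e\le(1+\Lambda)\phi$.

**Theorem 3.1** (Number of solves). Set $L:=\log(M/\varepsilon)$. The scheme returns a vector $v$ with $J(v)-J(u)\le\varepsilon\bar\mu$ after $T$ solves, where
$$T\lesssim M\log\big(1+\sqrt{L/M}\,\big).\tag{3.2}$$
If all $\phi_\alpha$ are superquadratic, then also
$$T\lesssim\sqrt{MN\log(2M)}+N\log(1+L/N).\tag{3.3}$$

The proof requires some preparation. We first bound the length of acceptable steps from below, and count the steps in Section 3.4.

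### 3.2. A single step

Set $\eta:=1/(4\Lambda)$, $q_0:=1-1/(4\Lambda^2)$, and $I(t):=[t-\eta\hat t,\,t+\eta\hat t\,]$. By definition, $a_\mu/\Lambda\le h_\mu\le2\Lambda a_\mu$.

**Lemma 3.2** (Local linearization). For $s\in I(t)$ we have $a_\mu(t)/2\le a_\mu(s)\le2a_\mu(t)$. If moreover $|s|\ne\delta$, then
$$\Big|\frac{A_\mu'(s)}{h_\mu(t)}-1\Big|\le\begin{cases}0&\text{if }|t|\le\delta/2,\\ q_0&\text{if }\delta/2<|t|<2\delta,\\ 2\Lambda|s-t|/|t|\le q_0&\text{if }|t|\ge2\delta.\end{cases}$$

*Proof.* We have $|\log(\hat s/\hat t)|\le\frac43|s-t|/\hat t\le1/(3\Lambda)$. Since $|\kappa-1|\le\Lambda$, it follows that $|\log(a_\mu(s)/a_\mu(t))|\le1/3$. This proves the first claim. It also shows $a_\mu(t)/(2\Lambda)\le A_\mu'(s)\le2\Lambda a_\mu(t)$, which settles the middle case.

In the first case $A_\mu$ is linear on $I(t)$. In the last case $A_\mu=A$ on $I(t)$, and the bound on $\phi'''$ gives $|\log(A'(s)/A'(t))|\le\frac43\Lambda|s-t|/|t|\le1/3$. We conclude with $|\exp(x)-1|\le\frac32|x|$ for $|x|\le1/3$. ∎

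**Lemma 3.3** (Corrector). Let $v^0$ be admissible at level $\mu$, and define $v^j$ by (3.1) for all $j$. Set $r^j:=r(v^j)$, $d^j:=r^{j+1}-r^j$, and $a:=a_\mu(r^0)$.

1. Every $\rho\in\{r^0,r^1,\dots\}\cup\{r^\mu\}$ satisfies $\|\rho-r^0\|_a\le4\Lambda^3\sqrt\mu\,\mathcal E_\mu(v^0)\le\eta\sqrt\mu$, and $\rho_\alpha\in I(r^0_\alpha)$ for all $\alpha$.
2. We have $\|d^{j+1}\|_h\le q\|d^j\|_h$ for all $j$ with $q=q_0$. For any $q$ with this property, $\mathcal E_\mu(v^j)\le2\Lambda q^j\tau$.
3. We have $J(v^0)-J(u)\le3M\mu$.

*Proof.* We have $\|d^j\|_h=[A_\mu(r^j)-\sigma]_h$. In particular, (2.1) gives $\|d^0\|_h\le\sqrt{\Lambda\mu}\,\mathcal E_\mu(v^0)$. Write $A_\mu(r^{j+1})-A_\mu(r^j)=\bar h^jd^j$ with difference quotients $\bar h^j$, where $\bar h_\alpha^j:=h_\alpha$ if $d^j_\alpha=0$. By (3.1) we have $\nabla J_\mu(v^{j+1})=B^\top((\bar h^j-h)d^j)$, and thus
$$\|d^{j+1}\|_h\le\|(\bar h^j/h-1)\,d^j\|_h.\tag{3.4}$$

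Suppose that $\|d^i\|_h\le q_0^i\|d^0\|_h$ for all $i\le j$. Then
$$\|r^{i+1}-r^0\|_a\le\frac{\sqrt\Lambda}{1-q_0}\|d^0\|_h\le4\Lambda^3\sqrt\mu\,\mathcal E_\mu(v^0)\le\eta\sqrt\mu\qquad\text{for all }i\le j.$$
By (2.2) this implies $r^{i+1}_\alpha\in I(r^0_\alpha)$. Lemma 3.2 and (3.4) then give $\|d^{j+1}\|_h\le q_0\|d^j\|_h$, which closes the induction. The iterates therefore converge, and by (3.1) their limit is $u_\mu$. This proves 1 and the first part of 2. The second part follows from (2.1) and $h\le4\Lambda a_\mu(r^j)$.

Finally, convexity and part 1 yield $J_\mu(v^0)-J_\mu(u_\mu)\le\nabla J_\mu(v^0)\cdot(v^0-u_\mu)\le\tau\eta\mu$. Since $|J-J_\mu|\le M\mu$ by (2.2), part 3 follows. ∎

A component near the threshold is harmless if it has little influence on the least-squares problem. We measure this influence by the square root of the leverage score,
$$\lambda_\alpha(a):=\max\{a_\alpha^{1/2}|(Bv)_\alpha|:\|Bv\|_a\le1\}\in[0,1].$$
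With the weights $a^\mu:=a_\mu(r^\mu)$ we set
$$\xi(\mu):=\max_\alpha\min\{z_\alpha,\lambda_\alpha(a^\mu)\}\qquad\text{and}\qquad\Theta(\mu):=\min\{Z(\mu),\,4\Lambda^2M\xi(\mu)\}.$$

**Proposition 3.4** (Step length). Let $v$ be the output of the corrector at level $\mu$ for an admissible input. Then $v$ is admissible at level $\mu/R$ for every $R\ge1$ with $(R^2-1)\,\Theta(\mu)\le\tau/4$.

*Proof. Step 1 (Improved contraction).* We use the notation of Lemma 3.3 and first show that
$$|\bar h^j_\alpha/h_\alpha-1|\le\sqrt{z_\alpha}\qquad\text{if }z_\alpha\le1/4.\tag{3.5}$$
Recall that $|r^\mu_\alpha-r^0_\alpha|\le\hat r^0_\alpha/4$. If $|r^\mu_\alpha|\le\delta/4$, this forces $|r^0_\alpha|\le\delta/2$, so that $\bar h^j_\alpha=h_\alpha$. Otherwise $|r^\mu_\alpha|=\delta/z_\alpha$, which forces $|r^0_\alpha|\ge4\delta/(5z_\alpha)>2\delta$. Then
$$a_\alpha|r^0_\alpha|^2=e(r^0_\alpha)\ge\mu|r^0_\alpha|/\delta\ge4\mu/(5z_\alpha).$$
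Lemma 3.3 gives $|r^j_\alpha-r^0_\alpha|\le\eta\sqrt{5z_\alpha/4}\,|r^0_\alpha|$ for all $j$, and Lemma 3.2 yields (3.5).

Now suppose that $\Theta<1/4$. We claim that $q=\sqrt\Theta$ is possible in Lemma 3.3. For $\Theta=Z$ this follows from (3.4) and (3.5). For $\Theta=4\Lambda^2M\xi$, every index satisfies $z_\alpha\le\xi$ or $\lambda_\alpha(a^\mu)\le\xi$. In the second case, the bounds $a^\mu/(2\Lambda)\le h\le4\Lambda a^\mu$ give $h_\alpha|d^j_\alpha|^2\le8\Lambda^2\xi^2\|d^j\|_h^2$. Hence (3.4) implies
$$\|d^{j+1}\|_h^2\le(\xi+8\Lambda^2M\xi^2)\|d^j\|_h^2\le\Theta\|d^j\|_h^2.$$

For any value of $\Theta$ we may therefore take $q=\min\{q_0,2\sqrt\Theta\}$. Since $q_0^{k-2}\le1/(32\Lambda)$, we obtain
$$\mathcal E_\mu(v)\le\tfrac\tau4\min\{1,\Theta\}.\tag{3.6}$$

*Step 2 (Change of level).* Now set $r:=r(v)$ and $a:=a_\mu(r)$. Lemma 3.3, applied to $v$, and (3.6) give $\|r-r^\mu\|_a\le\sqrt\mu\,\Theta/16$ and $r^\mu_\alpha\in I(r_\alpha)$. In particular, $a/2\le a^\mu\le2a$.

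The vector $A_{\mu/R}(r)-A_\mu(r)$ is supported in $\mathcal S:=\{\alpha:|r_\alpha|<\delta_\alpha\}$. By Lemma 2.2 it is bounded by $(R-1)a|r|$. For $\alpha\in\mathcal S$ we have $a_\alpha=\mu/\delta_\alpha^2$ and $|r^\mu_\alpha|\le\frac54\delta_\alpha$, so that $a_\alpha^{1/2}|r^\mu_\alpha|\le2\sqrt\mu\,z_\alpha$. For $\|Bv'\|_a\le1$ it follows that
$$\mu^{-1/2}\sum_{\alpha\in\mathcal S}a_\alpha|r_\alpha||(Bv')_\alpha|\le\frac\Theta{16}+2\sum_\alpha z_\alpha a_\alpha^{1/2}|(Bv')_\alpha|\le\frac\Theta{16}+2\min\{Z,2M\xi\}\le\frac{33}{16}\Theta .$$
The two entries of the minimum come from the Cauchy–Schwarz inequality and from $\lambda_\alpha(a)\le2\lambda_\alpha(a^\mu)$. Using (2.1), Lemma 2.2, and (3.6), we conclude that
$$\mathcal E_{\mu/R}(v)\le R\Big(\mathcal E_\mu(v)+\tfrac{33}{16}(R-1)\Theta\Big)\le\tfrac\tau4+3R(R-1)\Theta\le\tau.\qquad∎$$

### 3.3. Superquadratic integrands

By Lemma 2.3, $\Theta$ is small away from $M$ critical levels. For superquadratic integrands, only $N$ levels are critical.

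**Lemma 3.5** (Critical levels). Suppose that all $\phi_\alpha$ are superquadratic. Then there are $s_1,\dots,s_N\in[-\infty,\infty)$ such that, with $s_0:=\log\mu_0$ and $D(x):=\min_{0\le i\le N}|x-s_i|$,
$$\Theta(\mu)\le64\Lambda^6M^3\exp\big(-\beta\gamma D(\log\mu)/4\big)\qquad\text{for all }\mu>0.$$

*Proof.* For $x=\log\mu$ we set $a^*(x):=a_\mu(r^*)$, $\lambda^*_\alpha(x):=\lambda_\alpha(a^*(x))$, and $\xi^*:=\max_\alpha\min\{y_\alpha,\lambda^*_\alpha(x)\}$.

*Step 1 (Monotone eigenvalues).* Define the quadratic forms
$$G_x(v):=\sum_{\alpha:\,x_\alpha<x}a^*_\alpha(x)(Bv)_\alpha^2\qquad\text{and}\qquad H_x(v):=\sum_{\alpha:\,x_\alpha\ge x}a^*_\alpha(x)(Bv)_\alpha^2 .$$
For $x'<x$, Lemma 2.2 gives $G_x\ge\exp(\gamma(x-x'))G_{x'}$. Moreover, $H_x\le H_{x'}$, because $a^*_\alpha$ is constant on $(-\infty,x_\alpha]$.

Let $\pi_1(x)\le\dots\le\pi_N(x)$ be the eigenvalues of $G_x$ relative to the positive definite form $G_x+H_x$. They lie in $[0,1]$ and equal one for large $x$. The quotients $\pi_i/(1-\pi_i)\in[0,\infty]$ are the min-max values of $G_x/H_x$. Hence they grow at least by the factor $\exp(\gamma(x-x'))$ from $x'$ to $x$. With $s_i:=\inf\{x:\pi_i(x)\ge1/2\}$ we obtain
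$$\pi_i(x)\le\exp(-\gamma|x-s_i|)\ \text{ for }x<s_i,\qquad1-\pi_i(x)\le\exp(-\gamma|x-s_i|)\ \text{ for }x>s_i.$$
So the jump of the non-decreasing function $\pi_i$ at any point $x$ is at most $\exp(-\gamma D(x))$.

*Step 2 (Leverage scores).* Taking the trace gives $\sum_i\pi_i(x)=\sum_{\alpha:\,x_\alpha<x}\lambda^*_\alpha(x)^2$. The functions $\lambda^*_\alpha$ are continuous. Comparing the jumps of both sides at a finite $x_\alpha$ yields
$$\lambda^*_\alpha(x_\alpha)^2\le N\exp(-\gamma D(x_\alpha)).$$
From $x_\alpha$ to $x$, all weights change in the same direction and by a factor of at most $\exp|x-x_\alpha|$. Since $D$ is $1$-Lipschitz, we obtain
$$\lambda^*_\alpha(x)^2\le N\exp\big(2|x-x_\alpha|-\gamma D(x)\big).$$
We use this bound if $|x-x_\alpha|\le\gamma D(x)/4$, and the definition of $y_\alpha$ otherwise. This shows $\xi^*\le\sqrt N\exp(-\beta\gamma D(x)/4)$.

*Step 3 (From $r^*$ to $r^\mu$).* Since $N\le M$, it remains to show $\xi\le M\xi^*/\tau$. This is trivial if $M\xi^*>\tau$, so suppose that $M\xi^*\le\tau$.

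Lemma 2.2 gives $|A_\mu(r^*_\alpha)-\sigma_\alpha|\le y_\alpha\sqrt{\mu a^*_\alpha}$. Thus $\mathcal E_\mu(u)\le\sum_\alpha y_\alpha\lambda^*_\alpha\le M\xi^*$, and $u$ is admissible at level $\mu$. Lemmas 3.3 and 3.2 yield
$$|r^\mu_\alpha-r^*_\alpha|\le\zeta\,\hat r^*_\alpha\quad\text{with }\zeta:=4\Lambda^3M\xi^*\le\tfrac14,\qquad\text{and}\qquad a^*/2\le a^\mu\le2a^*.$$
Therefore $z_\alpha\le2y_\alpha+\zeta$ by Lemma 2.2, and $\lambda_\alpha(a^\mu)\le2\lambda^*_\alpha$. This gives $\xi\le2\xi^*+\zeta\le M\xi^*/\tau$. ∎

### 3.4. Counting the steps

We now combine the results above.

*Proof of Theorem 3.1. Step 1 (Accuracy).* By Lemma 2.3, $u_{\mu_0}$ solves the linear system in the initialization. The initial vector thus equals $u_{\mu_0}$, which the corrector leaves unchanged. Hence Proposition 3.4 applies to every pair $(v,\mu)$ that occurs in the loop. In particular, $v$ is always admissible at level $\mu$, and Lemma 3.3 gives the error bound at termination.

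*Step 2 (An invariant).* Set $x_0:=\log\mu_0$ and $\nu(x):=\sum_{\alpha=0}^M\exp(-2\beta|x-x_\alpha|)$. Let $\bar\Theta(x):=5\sqrt{\Lambda\nu(x)}$. In the superquadratic case, let $\bar\Theta$ instead be the minimum of this function and the bound of Lemma 3.5. In both cases $\Theta(\mu)\le\bar\Theta(\log\mu)$. The functions $\log\nu$, $\log\bar\Theta$, and
$$\ell^*(x):=\tfrac12\log\Big(1+\frac{\tau}{4\bar\Theta(x)}\Big)$$
are $1$-Lipschitz. By Proposition 3.4, a step with $\log R\le\ell^*(\log\mu)$ is accepted. We claim that
$$\log R\ge\tfrac12\ell^*(\log\mu)\gtrsim M^{-1/2}\tag{3.7}$$
holds throughout the loop.

The second inequality follows from $\nu\le M+1$. The first holds initially because $\bar\Theta(x_0)\ge1$. It survives a rejection, since a rejection requires $\log R>\ell^*(\log\mu)$. After an accepted step from $x=\log\mu$ of *length* $\ell:=\log R$, we have $\ell^*(x-\ell)\le\ell^*(x)+\ell\le3\ell$, while the new value of $\log R$ is $2\ell$. This proves (3.7).

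Each acceptance doubles $\log R$ and each rejection halves it. By (3.7) the loop terminates, and the number of rejections exceeds the number of acceptances by $\lesssim\log(2M)$. Both asserted bounds are $\gtrsim\sqrt M$, and each pass costs at most $k+1\lesssim1$ solves. It therefore suffices to count the accepted steps other than the last one. These correspond to non-overlapping intervals $[x-\ell,x]$ of total length $\lesssim L$, and by (3.7) they satisfy
$$\exp(4\ell)-1\ge\frac{\tau}{4\bar\Theta(x)}\ge c\,\nu(x)^{-1/2}\qquad\text{with }c:=\frac{\tau}{20\sqrt\Lambda}.\tag{3.8}$$

*Step 3 (Proof of (3.2)).* We show that any family of accepted steps of total length at most $L'$ has cardinality
$$\lesssim M\log\big(1+\sqrt{L'/M}\,\big).\tag{3.9}$$
For $\vartheta\in(0,1]$, the subadditivity of $t\mapsto t^\vartheta$ gives
$$\int_{\mathbb R}\nu^\vartheta\,\mathrm dx\le\frac{M+1}{\beta\vartheta}.\tag{3.10}$$

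Consider first the steps with $\ell\le1$. For these $\exp(4\ell)-1\le54\ell$, so (3.8) and the Lipschitz bound on $\log\nu$ give $\int_{x-\ell}^x\nu\gtrsim1/\ell$. Thus $\sum1/\ell\lesssim M$. Since also $\sum\ell\le L'$, the Cauchy–Schwarz inequality shows that there are $\lesssim\min\{M,\sqrt{ML'}\}$ such steps.

Next consider the steps with $2^i<\ell\le2^{i+1}$ for some $i\ge0$. On each of their intervals $\nu\ge c^2\exp(-9\ell)$, so $\nu^\vartheta\ge c^2\exp(-18)$ for $\vartheta=2^{-i}$. By (3.10) there are $\lesssim M$ such steps, and trivially there are at most $2^{-i}L'$. Now (3.9) follows from
$$\min\{M,\sqrt{ML'}\}+\sum_{i\ge0}\min\{M,2^{-i}L'\}\lesssim M\log\big(1+\sqrt{L'/M}\,\big).$$
Taking $L'\lesssim L$ proves (3.2).

*Step 4 (Proof of (3.3)).* Set $D_0:=8(\beta\gamma)^{-1}\log(256\Lambda^6M^3/\tau)\lesssim\log(2M)$. A step with $D(x)<D_0$ starts in one of at most $N+1$ intervals of length $2D_0$. All but at most $N+1$ of these steps also end in the same interval, so they have total length at most $2(N+1)D_0$. By (3.9), the number of steps with $D(x)<D_0$ is $\lesssim\sqrt{MN\log(2M)}$.

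A step with $D(x)\ge D_0$ satisfies $\ell\ge\beta\gamma D(x)/32$ by (3.8) and Lemma 3.5. Hence
$$\int_{x-\ell}^x\frac{\mathrm ds}{1+D(s)}\ge\frac{\ell}{1+D(x)+\ell}\gtrsim1.$$
The set $\{D\le t\}$ has measure at most $2(N+1)t$. The integral of $1/(1+D)$ over a set of measure $L'$ is thus at most $2(N+1)\log(1+L'/(2N+2))$. So there are $\lesssim N\log(1+L/N)$ such steps. ∎

## 4. Applications

From now on $f=0$ and $\phi_\alpha(t)=w_\alpha t^p/p$.

### 4.1. Linear regression in $\ell^p$

Scaling the rows of $B$ and $b$ reduces the problem to $w_\alpha=1$.

**Corollary 4.1** (Relative accuracy). Let $p\in(1,\infty)$ and $\varepsilon\in(0,1/2]$. One can compute $v$ with $\|Bv-b\|_p^p\le(1+\varepsilon)\|Bu-b\|_p^p$ using a number of solves bounded as in (3.2), and for $p>2$ also as in (3.3). The constants depend only on $p$.

*Proof.* Let $\bar\mu:=\|r(v_2)\|_p^p$, where $v_2$ is the ordinary least-squares solution. If $\bar\mu=0$, we return $v_2$. Otherwise, comparing the $\ell^2$ and $\ell^p$ norms gives $\|r^*\|_p^p\le\bar\mu\le M^{|p-2|/2}\|r^*\|_p^p$. We apply Theorem 3.1 with accuracy $\varepsilon M^{-|p-2|/2}/p$. ∎

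For an integer $p\ge3$ and $b\ne0$, the scheme can be run with the operations $+,-,\times,/$ and comparisons alone. We take $\Lambda=p$ and $\bar\mu=\|b\|_1^p$ and store $\delta=\mu^{1/p}$, which initially equals $4M\|b\|_1$. We choose the initial $R$ of the form $(1+1/K)^{p2^j}$, where $K=C_pM$ is a sufficiently large integer. By (3.7), all later values of $R$ have this form with $j\ge0$, so no root is ever extracted.

Accuracy $\varepsilon$ thus costs $\operatorname{poly}(M)\log\log(1/\varepsilon)$ operations as $\varepsilon\to0$, and $\varepsilon$ enters only through comparisons. This dependence on $\varepsilon$ is optimal. Lower bounds of this kind are classical [Hoc94], and we include a short argument.

**Proposition 4.2** (Lower bound). Let $p\ge3$ be an integer. Consider an algorithm that starts from a fixed finite set of rational numbers and uses $\varepsilon$ only in comparisons. To minimize $|v|^p+2|1-v|^p$ up to an error $\varepsilon$, it needs at least $\log_2\log(1/\varepsilon)-C$ arithmetic operations, with $C$ independent of $\varepsilon$.

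*Proof.* The minimizer satisfies $u/(1-u)=2^{1/(p-1)}$, so it is algebraic and irrational. After $n$ operations, all numerators and denominators are at most $C_1^{2^n}$. Liouville's theorem gives $|v-u|\ge C_2^{-2^n}$ for the output $v$. For every regression problem with $p\ge2$, Clarkson's inequality and the minimality of $u$ yield
$$\|B(v-u)\|_p^p\le2^{p-1}\big(\|r(v)\|_p^p-\|r^*\|_p^p\big).\tag{4.1}$$
Hence $\varepsilon\ge C_3^{-2^n}$. ∎

### 4.2. Graph $p$-Laplacian

In semi-supervised learning, the class of a vertex is determined by the sign of its score, or by a comparison of scores as in the one-vs-rest experiments of [Sto26]. The proof below shows that a nonzero score can be doubly exponentially small in the size of the graph. A linear convergence estimate then certifies the class only after exponentially many solves, whereas our scheme needs polynomially many.

This leads to the problem PosSLP. Its input is a straight-line program $\chi_0=1$, $\chi_k=\chi_i\circ\chi_j$ with $i,j<k\le n$ and $\circ\in\{+,-,\times\}$. It asks whether $\chi_n>0$. By [ABKM09], a problem with binary input is solvable in polynomial time with a PosSLP oracle if and only if it is solvable in polynomial time with unit-cost rational arithmetic and comparisons. PosSLP lies in the counting hierarchy and is at least as hard as the sum-of-square-roots problem [ABKM09].

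**Theorem 4.3** (Exact classification). Fix an integer $p\ge3$.

1. Given a rational injective matrix $B$, rational vectors $b,c$, and positive rational weights, the sign of $c\cdot u$ can be computed in polynomial time with a PosSLP oracle.
2. PosSLP has a polynomial-time many-one reduction to the question whether $u_i>0$, where $u$ minimizes the $p$-Dirichlet energy on a connected simple unweighted graph with only two labeled vertices, labeled $+1$ and $-1$.

Part 1 covers the comparison of scores from two problems, by passing to their direct sum. For $p=2$, in contrast, Gaussian elimination computes $u$ exactly in polynomial time.

The proof of part 1 combines fast convergence with an algebraic separation bound, as in [ESY17]. Circuits are simulated by feed-forward networks with polynomial activations in [DM26], for example. In part 2 we must also suppress the feedback along undirected edges.

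*Proof of part 1.* Clearing denominators makes all data integral. The expansion of $w_\alpha$ in base $2^p$ writes it as a sum of polynomially many $p$-th powers of integers. After repeating and scaling rows, we may thus assume $w_\alpha=1$. We may also assume $b\ne0$, since otherwise $u=0$.

We use the following case of quantifier elimination [BPR06, Thm. 14.16]. Suppose that a subset of $\mathbb R$ is defined by an existential formula with $N$ quantified variables, whose integer polynomials have degree at most $p$ and coefficients of at most $s$ bits. Then it is defined by a quantifier-free formula whose integer polynomials have coefficients of at most $s\,p^{O(N)}$ bits.

Choose signs $\varsigma_\alpha\in\{\pm1\}$ with $\varsigma_\alpha r^*_\alpha\ge0$. Then $u$ is the only solution of the polynomial system
$$\varsigma\,r(v)\ge0,\qquad B^\top\big(\varsigma^p\,r(v)^{p-1}\big)=0.$$
Hence the quoted result applies to the set $\{c\cdot u\}$. Its single point must be a root of one of the resulting nonzero polynomials. By Cauchy's root bound, either $c\cdot u=0$ or $|c\cdot u|\ge\omega:=2^{-2^P}$, where $P$ is a fixed polynomial in the input size.

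The smallest singular value of $B$ is at least $2^{-\mathrm{poly}}$. By (4.1), an accuracy $\varepsilon=2^{-2^{\mathrm{poly}}}$ therefore ensures $|c\cdot(v-u)|<\omega/2$. We obtain $\varepsilon$ and $\omega$ by repeated squaring, and $v$ with polynomially many operations as in Section 4.1. Comparing $c\cdot v$ with $\pm\omega/2$ gives the sign. ∎

*Proof of part 2.* Set $m:=p-1\ge2$ and $A(t):=|t|^{m-1}t$. Extending the program to compute $2\chi_n-1$, we may assume $\chi_n\ne0$.

*Step 1 (Normalization).* Set $c_k:=2^{1-2^k}$ and call $c_k\chi_0,\dots,c_k\chi_k$ the registers of stage $k$. We have $c_{k+1}=c_k^2/2$ and $\chi_0=1$. So each register of stage $k+1$ is half of a signed sum of at most two products of two registers of stage $k$. By induction, all registers lie in $[-1,1]$.

By the Vandermonde determinant, the polynomials $(1+jt/m)^m$ with $0\le j\le m$ form a basis of the polynomials of degree at most $m$. Hence there are rational numbers $g_j$ such that, for $s,t\in[-1,1]$,
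$$t^2=\sum_{j=0}^mg_jA(1+jt/m)\qquad\text{and}\qquad st=\Big(\frac{s+t}2\Big)^2-\Big(\frac{s-t}2\Big)^2.\tag{4.2}$$

*Step 2 (Layers).* We build layers $0,\dots,n+1$ of vertices, with positive weights $w_{ij}$ on edges between consecutive layers. Each vertex $i$ has a mirror vertex $\bar i$ in the same layer, and each edge has a mirror edge of equal weight. Layer $0$ consists of $o$ and $\bar o$, with *target values* $\psi_o=1$ and $\psi_{\bar o}=-1$. In later layers we set
$$\psi_i:=\sum_jw_{ij}A(\psi_j),$$
where $j$ runs over the preceding layer. Then $\psi_{\bar i}=-\psi_i$. Using mirror vertices for negative coefficients, we can thus realize any linear combination of the numbers $A(\psi_j)$ in one layer as a target value in the next.

Suppose that $1$ and all registers of stage $k$ are such combinations in layer $k$. This holds for $k=0$. In layer $k+1$ we create a vertex with target value $1$. We also create vertices with target values $1+jt/m$ for $0\le j\le m$ and each required half-sum or half-difference $t$ of two registers. By (4.2), the property then holds for $k+1$.

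The last layer contains an output vertex with target value $c_n\chi_n$. The construction has polynomial size. If we allow parallel edges, all weights belong to a finite set of rational numbers that depends only on $p$.

*Step 3 (The graph).* We add the two labeled vertices. We join the label $+1$ to $o$ by a path $o_0,o_1,\dots,o_S=o$ with weights $1/2$, where $o_0$ is the labeled vertex. A mirror path joins the label $-1$ to $\bar o$. Finally, we join every unlabeled vertex to both labeled vertices by *grounding edges* of weight $1/(2m)$.

The minimizer takes values in $[-1,1]$ by truncation, and $u_{\bar i}=-u_i$ by uniqueness. At each unlabeled vertex it satisfies
$$F(u_i)=\sum_jw_{ij}A(u_j-u_i)\qquad\text{with }F(t):=\frac{(1+t)^m-(1-t)^m}{2m},\tag{4.3}$$
where the sum omits the grounding edges. The function $F$ is odd, and $t\le F(t)\le t+C_pt^2$ on $[0,1]$. Let $W\ge2$ bound the sums $\sum_jw_{ij}$. It is polynomial in $n$ and independent of $S$.

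*Step 4 (Decay).* Set $\theta:=u_o$, and let $X_k$ be the maximum of $|u_i|$ over the layers $k,\dots,n+1$. By symmetry it is attained at a vertex with $u_i=X_k$. For $k\ge1$, only neighbors in layer $k-1$ can contribute positively to (4.3) at this vertex. This gives $X_1\le|\theta|$, hence $X_0=|\theta|$, and
$$X_k\le WX_{k-1}^m\qquad\text{for all }k\ge1.\tag{4.4}$$

Since $X_1\le|\theta|$, equation (4.3) at $o$ shows that $u_{o_{S-1}}-u_{o_S}$ has the sign of $\theta$. Going backwards along the path, we find that all $u_{o_j}$ and all differences $u_{o_{j-1}}-u_{o_j}$ have this sign. It is positive because $u_{o_0}=1$. Now (4.3) gives $u_{o_j}\le\frac12u_{o_{j-1}}^m$, and therefore
$$0<\theta\le2^{-2^{S-1}}.\tag{4.5}$$

*Step 5 (Error of the simulation).* For $i$ in layer $k$, set $\theta_k:=\theta^{m^k}$ and $\tilde u_i:=u_i/\theta_k$. By (4.4) and the recursion for $\psi$, all $|\tilde u_i|$ and $|\psi_i|$ are at most $U:=W^{m^{n+1}}$.

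For $k\ge1$ we divide (4.3) by $\theta_k=A(\theta_{k-1})$. The left-hand side differs from $\tilde u_i$ by at most $C_pU^2\theta$. The neighbors in layer $k+1$ contribute at most $W(2U)^m\theta$ in modulus. Those in layer $k-1$ contribute $\sum_jw_{ij}A(\tilde u_j-\tilde u_i\theta_k/\theta_{k-1})$, where $\theta_k/\theta_{k-1}\le\theta$. With $Q:=C_p'WU^m$, the maximal error $E_k$ of $|\tilde u_i-\psi_i|$ in layer $k$ thus satisfies
$$E_0=0\qquad\text{and}\qquad E_k\le Q(E_{k-1}+\theta).$$
Hence $E_{n+1}\le(n+1)Q^{n+1}\theta$. By (4.5), some $S=O_p(n)$ ensures $E_{n+1}<c_n$. The score of the output vertex then has the sign of $\chi_n$.

*Step 6 (Removing the weights).* We multiply all weights by a common denominator, which depends only on $p$. We then replace each edge of integer weight $w$ by $w$ unweighted paths of length two with distinct midpoints. Minimizing over the midpoints multiplies the energy of every edge by the same factor $2^{1-p}$. The scores of the original vertices are therefore unchanged. ∎

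## References

- [ABKM09] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38 (2009).
- [AKPS24] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Fast algorithms for $\ell_p$-regression. *J. ACM* 71 (2024).
- [BCLL18] S. Bubeck, M. B. Cohen, Y. T. Lee, Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *STOC* (2018).
- [BDS23] A. Kh. Balci, L. Diening, J. Storn. Relaxed Kačanov scheme for the $p$-Laplacian with large exponent. *SIAM J. Numer. Anal.* 61 (2023).
- [BPR06] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* 2nd ed., Springer (2006).
- [DFTW20] L. Diening, M. Fornasier, R. Tomasi, M. Wank. A relaxed Kačanov iteration for the $p$-Poisson problem. *Numer. Math.* 145 (2020).
- [DM26] I. Doron-Arad, E. Mossel. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017 (2026).
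- [ENV25] A. Ene, T. D. Nguyen, A. Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. arXiv:2510.01729 (2025).
- [ESY17] K. Etessami, A. Stewart, M. Yannakakis. A polynomial time algorithm for computing extinction probabilities of multitype branching processes. *SIAM J. Comput.* 46 (2017).
- [FCL22] M. Flores, J. Calder, G. Lerman. Analysis and algorithms for $\ell_p$-based semi-supervised learning on graphs. *Appl. Comput. Harmon. Anal.* 60 (2022).
- [Hoc94] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.* 19 (1994).
- [HS90] D. S. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37 (1990).
- [JLS22] A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. *STOC* (2022).
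- [Ren92] J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.* 21 (1992).
- [SSZ91] G. Sonnevend, J. Stoer, G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Math. Program.* 52 (1991).
- [ST19] D. Slepčev, M. Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. *SIAM J. Math. Anal.* 51 (2019).
- [Sto26] J. Storn. The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. arXiv:2603.26061 (2026).
- [VY96] S. A. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74 (1996).
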